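# $\mathcal X$-Armed Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel $\mathcal X$-armed bandit algorithm of Chen, Liu, Zhang and Li takes the failure probability $\delta$ as an input. We ask whether one algorithm can be optimal for all $\delta$ at once. With $m$ players, $n$ evaluations per player and near-optimality dimension $d$, the optimal loss for a given $\delta$ has order $(\ln(1/\delta)/mn)^{1/(d+2)}$. Suppose that $d$ is smaller than the dimension of the covering tree. We show that order $(\varphi(\ln(1/\delta))/mn)^{1/(d+2)}$ is attainable for all $\delta$ simultaneously if and only if $\int_1^\infty dt/\varphi(t)<\infty$. In particular, no algorithm has a sub-Gaussian loss, even for smooth strongly concave functions of one variable. For Lipschitz functions we determine every achievable tail of the loss, up to constants. The price of not knowing $\delta$ is the number of times the near-optimal region halves. When that region need not shrink there is no price, and we find the exact constant in the tail.

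## 1 Introduction

In the $\mathcal X$-armed bandit problem, a learner looks for the maximum of an unknown function $f:\mathcal X\to[0,1]$ through noisy evaluations. Its loss is the gap between the maximum and the value of the point it returns.

Chen, Liu, Zhang and Li [1] share this task among $m$ players with $n$ evaluations each. Their algorithm traverses a covering tree level by level and uses $O(\log(mn))$ communication rounds. They bound its loss, with probability $1-\delta$, by
$$O\Big(\big(\log(n/\delta)/mn\big)^{1/(d+2)}\Big),\tag{1}$$
where $d$ is the near-optimality dimension. The algorithm needs neither $n$ nor $d$. It does need $\delta$, and their headline rate comes from the choice $\delta=1/n$, which brings $n$ back in.

Can this last input be removed? A bound such as (1) looks like a description of the distribution of the loss, but it describes a different algorithm for each $\delta$. We ask which distributions a single algorithm can guarantee. Write $t=\ln(1/\delta)$, and let $D$ be the dimension of the tree. Our results are as follows.

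* **An integral test.** Let $d<D$ and let $\varphi$ be nondecreasing. One algorithm can have loss $O((\varphi(t)/mn)^{1/(d+2)})$ with probability $1-e^{-t}$, for all $t\ge1$, if and only if $\int_1^\infty dt/\varphi(t)<\infty$. So $t\ln^2t$ is attainable, while $t$ and $t\ln t$ are not. Neither is (1). The upper bound has no factor $\log n$ and is attained by a parallel anytime algorithm that does not know $d$.
* **All achievable tails.** For Lipschitz functions and any prescribed tail, we find the number of evaluations required, up to constants.
* **Two extremes.** The impossibility holds for a generic smooth strongly concave function on $[0,1]$. For the class of all Lipschitz functions on a torus, one algorithm attains the exact optimal exponent at all scales. On the circle the optimal tail is $\exp(-(4/3+o(1))\,mn\,\varepsilon^3)$.

The reason for the price is as follows. A function may have $\varepsilon^{-d}$ cells whose gap is about $\varepsilon$. Each needs about $t/\varepsilon^2$ evaluations to exclude a hidden peak with confidence $1-e^{-t}$. When $d<D$, the cells for different $\varepsilon$ can occupy disjoint regions, so their costs add.

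Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and Section 5 its analysis, together with the lower bounds. Section 6 treats the two examples, and Section 7 concludes.

## 2 Related Work

Rates governed by the near-optimality dimension go back to Zooming [2] and HOO [3], and to StoSOO [4] for the loss. Parallel and batched versions appear in [1, 7, 8]. The closest upper bound to ours is that of StroquOOL [5]. It needs neither $\delta$ nor the smoothness, and it multiplies $\log(n/\delta)$ by a power of $\log n$. Zhao [6] studies certified optimization at a given confidence level and avoids a union bound over cells. We know of no earlier lower bound that separates known from unknown $\delta$ in this problem.

For finitely many arms, Zhao et al. [10] show that Sequential Halving is optimal for all accuracies at once, up to logarithms. Carpentier and Locatelli [9] prove a logarithmic price for not knowing the complexity of the instance. Our lower bound uses their idea of making one instance pay for many alternatives. The distinction between procedures for one $\delta$ and for all $\delta$ was studied by Devroye et al. [11] in mean estimation. There the obstruction comes from heavy tails, whereas our rewards are bounded.

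We also use several known devices. Our selection routine is median elimination [12] with the rapid schedule of Agarwal et al. [13]. Pruning against a selected arm, in place of the empirical maximum, follows Karnin et al. [14]. Our final comparison is in the spirit of Lepski's method [15]. The exact constant uses Korostelev's kernel [16] and, as in Hassidim et al. [17], a cheap second stage that removes false positives.

## 3 Problem and Assumptions

At each of $n$ time steps, each of $m$ players evaluates a point $x$ and receives an independent reward in $[0,1]$ with mean $f(x)$. In a communication round all players broadcast. The algorithm outputs $x(n)$, and its loss is
$$R_n=f^*-f(x(n)),\qquad f^*=\max f.$$

Our algorithms work in batches, and each batch is split evenly among the players. Hence $N$ evaluations in $q$ batches take $q$ rounds and at most $N/m+q$ time steps. Our lower bounds use Bernoulli rewards and allow randomization and unlimited communication.

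### 3.1 The Covering Tree

Each node $v$ of an infinite binary tree has a cell $\mathcal X_v$ and a representative point $x_v\in\mathcal X_v$. The root's cell is $\mathcal X$, and the cells of two children partition that of their parent. We are given $\nu>0$ and $\rho\in(0,1)$, and we put
$$\varepsilon_h=\nu\rho^h,\qquad D=\frac{\ln2}{\ln(1/\rho)},\qquad I_h=\{v\text{ of depth }h:\ f(x_v)\ge f^*-6\varepsilon_h\}.$$

### 3.2 Assumptions

The first two assumptions are the consequences of the hypotheses of [1] that the analysis there uses (see the proofs of its Lemmas 3 and 5).

**Assumption 1 (Local smoothness).** For some maximizer and every $h$, the depth-$h$ node $v_h^*$ containing it satisfies $f(x_{v_h^*})\ge f^*-\varepsilon_h$.

**Assumption 2 (Near-optimality dimension).** $|I_h|\le C\rho^{-dh}$ for all $h$, where $0\le d\le D$.

Theorems 3 and 5 concern the following stronger form of Assumption 1.

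**Assumption 3 (Lipschitz condition).** The function $f$ varies by at most $\varepsilon_h/4$ on each cell of depth $h$.

For example, bisect the coordinates of $[0,1]^D$ in turn. Then functions that are 1-Lipschitz in the sup-norm satisfy Assumption 3 with $\rho=2^{-1/D}$ and $\nu=8$.

## 4 Algorithm

We keep the level-order traversal of [1] and let the confidence fall with the depth. Shallow levels are cheap and a mistake there causes a large loss, so they are tested very reliably. Each level proposes one point, and a final comparison chooses among these points.

Fix a nondecreasing $\varphi:[1,\infty)\to[1,\infty)$ with $J=\int_1^\infty dt/\varphi(t)<\infty$. Define
$$\psi(s)=\sqrt s+\int_1^\infty\mathbf 1\{\varphi(t)\le s\}\,dt,\qquad \alpha=\frac{10}{1-\rho},\qquad \beta=\frac{130\,\alpha(1+\nu^2)(1+J)}{1-\rho}.$$

> **Algorithm 1.** Input: $m,n,\nu,\rho,\varphi$. Set $S_0=\{\text{root}\}$. For $h=0,1,\dots$:
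>
> 1. Let $s_h=mn\,\varepsilon_h^2/(\beta\max_{j\le h}|S_j|)$. If $s_h<1$ or $S_h=\emptyset$, set $H=h-1$ and leave the loop.
> 2. Set $t_h=\alpha\psi(s_h)$ and $T_h=\lceil16t_h/\varepsilon_h^2\rceil$.
> 3. For each $v\in S_h$, evaluate $x_v$ exactly $T_h$ times. Call the mean $\hat\mu_v$.
> 4. Let $y_h=\mathrm{Select}(S_h,\hat\mu,t_h,\varepsilon_h)$. Evaluate $y_h$ another $T_h$ times and call the mean $\theta_h$.
> 5. Let $S_{h+1}$ consist of the children of all $v\in S_h$ with $\hat\mu_v\ge\theta_h-2\varepsilon_h$.
>
> Output $\mathrm{Compare}(y_0,\dots,y_H)$.

The first routine finds a nearly best point of a set without a union bound over the set. We identify nodes with their representatives.

> **Select$(S,\hat\mu,t,\varepsilon)$.** Let $a_1=t$ and $a_{r+1}=e^{a_r/2}$. Let $W_1$ consist of the $\lceil|S|e^{-a_1}\rceil$ points with the largest $\hat\mu$. While $|W_r|>1$, evaluate each point of $W_r$ afresh $\lceil4^{r+1}a_{r+1}/\varepsilon^2\rceil$ times, and let $W_{r+1}$ consist of the $\lceil|S|e^{-a_{r+1}}\rceil$ points with the largest new means. Return the last point.

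The second routine lets reliable levels overrule unreliable ones.

> **Compare$(y_0,\dots,y_H)$.** Start from any point $w$. For $h=H,H-1,\dots,0$, evaluate $w$ and $y_h$ afresh $T_h$ times each. Replace $w$ by $y_h$ if the mean of $y_h$ is larger by more than $\varepsilon_h$. Return $w$.

The *anytime version* runs Algorithm 1 in consecutive time slots of lengths $1,2,4,\dots$ and reports the latest output. A run that does not fit in its slot is abandoned.

## 5 Analysis

We first bound the loss and the communication of Algorithm 1, and then show that the loss bound is optimal. All proofs are in the appendix.

### 5.1 Upper Bound of the Loss

The first two lemmas describe the routines and need no assumption on $f$.

**Lemma 1.** *Let $t\ge10$ and let $S$ be a fixed finite set. Suppose that each input estimate is off by more than $\varepsilon/2$ with probability at most $2e^{-2t}$. Then, with probability at least $1-5e^{-t}$, Select returns a point $y$ with $f(y)\ge\max_Sf-2\varepsilon$. It always uses at most $34(1+\varepsilon^2)|S|e^{-t/2}/\varepsilon^2$ evaluations.*

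**Lemma 2.** *Fix any points $y_j$ and any positive numbers $\varepsilon_j,t_j$, with $T_j=\lceil16t_j/\varepsilon_j^2\rceil$. For each $h\le H$, with probability at least $1-4\sum_{j\le h}e^{-2t_j}$, Compare returns a point $w$ with $f(w)\ge f(y_h)-2\varepsilon_h$.*

Depths beyond $h$ do not appear in this probability. The next lemma describes one pass through the loop.

**Lemma 3.** *Let Assumption 1 hold. Condition on the past, and suppose that depth $h$ is processed with $v_h^*\in S_h$. Then, with probability at least $1-6e^{-t_h}$,*
$$f(y_h)\ge f^*-3\varepsilon_h,\qquad v^*_{h+1}\in S_{h+1},\qquad|S_{h+1}|\le2|I_h|+|S_h|/2.$$

The convergence of the integral is what keeps the algorithm within its budget.

**Lemma 4.** *Algorithm 1 always makes at most $mn/2$ evaluations.*

**Theorem 1.** *There is $c=c(\nu,\rho,J)$ such that the following holds, for Algorithm 1 and its anytime version, whenever $n\ge c\ln(2mn)$. Under Assumption 1, for all $h\ge0$ and $t\ge1$,*
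$$mn\ge c\,\varphi(t)\,\varepsilon_h^{-2}\max_{j\le h}|I_j|\quad\Longrightarrow\quad\Pr(R_n>5\varepsilon_h)\le e^{-t}.$$
*If Assumption 2 also holds, there is $M=M(\nu,\rho,J,C,d)$ such that*
$$\Pr\left(R_n>M\Big(\frac{\varphi(t)}{mn}\Big)^{\frac1{d+2}}\right)\le e^{-t}\qquad\text{for all }t\ge1.\tag{2}$$

Taking $\varphi(t)=t^2$ and integrating gives $\mathbb ER_n=O((mn)^{-1/(d+2)})$.

### 5.2 Upper Bound of the Communication Cost

**Theorem 2.** *Algorithm 1 uses $O(\log(mn))$ communication rounds. Its anytime version uses $O(\log n\cdot\log(mn))$ rounds up to time $n$.*

### 5.3 Lower Bound of the Loss

We state the lower bound for general growth of the sets $I_h$.

**Definition 1.** A *profile* is a sequence $K_h=2^{h-\sigma(h)}$, where $\sigma(0)=0$ and $\sigma(h+1)-\sigma(h)\in\{0,1\}$. Its *blocks* are the sets $G_i=\{h:\sigma(h)=i\}$. The class $\mathcal L(K,A)$ consists of the functions that satisfy Assumption 3 and $|I_h|\le AK_h$ for all $h$.

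Thus $\sigma(h)$ counts how often the permitted fraction of near-optimal cells has halved. Dimension $d$ corresponds to $\sigma(h)=\lceil(1-d/D)h\rceil$, for which $\rho^{-dh}/2<K_h\le\rho^{-dh}$.

**Definition 2.** A *target* is a nonzero, finitely supported sequence $\tau_h\in\{0\}\cup[3,\infty)$. Its *cost* is
$$\Gamma(\tau)=\sum_i\ \max_{h\in G_i}\ \frac{K_h\tau_h}{\varepsilon_h^2},$$
where the sum is over nonempty blocks.

**Theorem 3.** *There are $A_0,c_0>0$, depending only on $\nu$ and $\rho$, such that the following holds for every profile and target. If an algorithm satisfies $\Pr(R_n\ge c_0\varepsilon_h)\le e^{-\tau_h}$ for all $h$ and all $f\in\mathcal L(K,A_0)$, then $mn\ge\Gamma(\tau)/2$.*

When $d<D$ the blocks have bounded length. The quantiles of the loss then obey an inequality of Kraft type.

**Corollary 1.** *Let $d<D$ and $C\ge A_0$. Let $k$ range over a finite set of integers $k\ge2$, and let $0<r_k<c_0\nu$. If one algorithm satisfies $\Pr(R_n>r_k)\le\exp(-2^k)$ for all these $k$ and all $f$ obeying Assumptions 1 and 2, then*
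$$\sum_k\frac{2^k}{r_k^{\,d+2}}\le c(\nu,\rho,d)\,mn.$$

Together with Theorem 1, this answers our question.

**Theorem 4.** *Fix $m$, $d<D$, $C\ge A_0$ and a nondecreasing $\varphi:[1,\infty)\to[1,\infty)$. The following are equivalent.*

1. *There is a constant $M$ such that, for every large $n$, some algorithm satisfies (2) for all $f$ obeying Assumptions 1 and 2.*
2. $\int_1^\infty dt/\varphi(t)<\infty$.

Corollary 1 also rules out (1) for a single algorithm. If (1) held for all $\delta$, every $k$ with $\ln n\le2^k\le\sqrt n$ would contribute a constant multiple of $mn$ to the sum, and there are $\Omega(\log n)$ such $k$.

For a restricted range $4\le t'\le t\le t''$, the price in evaluations is of order $L=2+\ln(t''/t')$. Theorem 1 attains this with $\varphi(t)=L\max(t',t,t^2/t'')$, for which $J\le1$. Corollary 1 shows that it is necessary, provided the loss bound at $t''$ is below $c_0\nu$. The case $t'=t''$ gives the optimal rate for a known $\delta$.

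### 5.4 The Achievable Tails

Theorem 3 is tight for every profile and every target. The matching algorithm knows both, and it lets all depths of a block share one set of evaluations.

**Theorem 5.** *For every $A\ge1$, profile $K$ and target $\tau$, there is an algorithm whose loss $R$ satisfies $\Pr(R>5\varepsilon_h)\le e^{-\tau_h}$ for all $h$ and all $f\in\mathcal L(K,A)$. It uses $O(\Gamma(\tau))$ evaluations in $O(\log(2+\Gamma(\tau)))$ rounds. The constants depend only on $\nu,\rho,A$.*

To read off the price of not knowing $\delta$, fix $N$. Put $\tau_h=N\varepsilon_h^2/K_h$ up to the last depth $H$ at which this is at least 3. By Theorems 3 and 5, up to constant factors in the loss, each of these requirements alone costs $\Theta(N)$ evaluations. Together they cost
$$\Theta\big(N(1+\sigma(H))\big).$$
In dimension $d$ we have $\sigma(H)=\frac{D-d}{d+2}\log_2N+O(1)$. The price is therefore logarithmic for every $d<D$ and constant for $d=D$.

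## 6 Examples

We now examine the two ends of the range, $d=0$ and $d=D$.

Let $\mathcal C$ be the set of continuous $f$ on $[0,1]$ such that $f(0)=f(1)=1/4$, $f+x^2/2$ is concave and $f+3x^2/2$ is convex. In other words, $-3\le f''\le-1$. This set is complete under the sup-norm. With the dyadic tree it satisfies Assumptions 1 and 2 for $\nu=3/2$, $\rho=1/4$ and $d=0$, so Theorem 1 applies. The converse holds even if the constant may depend on the function.

**Theorem 6.** *Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing with $\int_1^\infty dt/\varphi(t)=\infty$. Fix $m$ and an algorithm for each $n$. Consider the $f\in\mathcal C$ for which some $M=M(f)$ satisfies*
$$\Pr\big(R_n>M\sqrt{\varphi(t)/mn}\big)\le e^{-t}\qquad\text{for all }n\text{ and all }t\ge1.$$
*These functions form a meagre subset of $\mathcal C$.*

With $\varphi(t)=t$, this says that the loss on a generic $f\in\mathcal C$ is not sub-Gaussian at scale $(mn)^{-1/2}$. With bounded noisy gradients in place of values, averaged stochastic gradient ascent does have such a tail [19].

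For the second example, let $\mathcal X=\mathbb R^D/\mathbb Z^D$ with the sup-norm distance. Consider all 1-Lipschitz $f:\mathcal X\to[0,1]$, and put
$$\kappa_D=\frac{2^{D+2}}{(D+1)(D+2)}.$$

**Theorem 7.** *For every $\eta\in(0,1)$ there is $M=M(\eta,D)$ such that the following holds for each total budget $N$. Call $\varepsilon$ admissible if $\varepsilon\le1/M$ and $N\varepsilon^{D+2}\ge M$.*

*(a) One algorithm, with $O_{\eta,D}(\log N)$ rounds, satisfies $\Pr(R>\varepsilon)\le\exp(-(1-\eta)\kappa_DN\varepsilon^{D+2})$ for all $f$ and all admissible $\varepsilon$.*

*(b) For every algorithm and every admissible $\varepsilon$, some $f$ has $\Pr(R\ge\varepsilon)\ge\exp(-(1+\eta)\kappa_DN\varepsilon^{D+2})$.*

Here knowing $\delta$ does not even improve the leading constant.

## 7 Conclusion and Future Work

The confidence parameter can be removed from level-order search. The cost of removing it is given by an integral test, and it arises only when the search has to zoom in.

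Three points remain open. Our anytime version uses a factor $\log n$ more rounds than [1], and we do not know whether this is needed. For $d<D$ we have not found the leading constants. Finally, Algorithm 1 still needs $\nu$ and $\rho$, and the joint price of unknown confidence and unknown smoothness is undetermined.

## Appendix A. Upper Bound of the Loss

By Hoeffding's inequality, a mean of at least $T_h$ fresh rewards deviates from its expectation by more than $\varepsilon_h/4$ with probability at most $2e^{-2t_h}$. We call an estimate at depth $h$ *accurate* if it is within $\varepsilon_h/2$ of the value it estimates.

### A.1 Proof of Lemma 1

Put $W_0=S$ and $\eta_r=2^{-r-1}\varepsilon$. Consider the estimates used to pass from $W_r$ to $W_{r+1}$. Each has error above $\eta_r$ with conditional probability at most $2e^{-2a_{r+1}}$. This is the hypothesis when $r=0$, and Hoeffding's inequality when $r\ge1$.

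Hence, except with probability $4e^{-a_{r+1}}$, both of the following hold:

* A fixed best point of $W_r$ has error at most $\eta_r$.
* Fewer than $|W_{r+1}|$ points have error above $\eta_r$. This uses Markov's inequality and $|W_{r+1}|\ge|S|e^{-a_{r+1}}$.

In that case $W_{r+1}$ contains the best point, or a point with error at most $\eta_r$ whose estimate is at least as large. So the best value drops by at most $2\eta_r$, and $\sum_{r\ge0}2\eta_r=2\varepsilon$. Since $a_{r+1}\ge2a_r\ge a_r+10$, the failure probabilities sum to at most $5e^{-t}$.

Stage $r\ge1$ is run only if $|S|e^{-a_r}>1$, and then $|W_r|\le2|S|e^{-a_r}$. It costs at most $2(1+\varepsilon^2)|S|\varepsilon^{-2}4^{r+1}e^{-a_r/2}$ evaluations. Finally, $\sum_{r\ge1}4^{r+1}e^{-a_r/2}\le17e^{-t/2}$. ∎

### A.2 Proof of Lemma 2

With the stated probability, both estimates are accurate at every step $j\le h$. After step $h$ we then have $f(w)\ge f(y_h)-2\varepsilon_h$, whether or not $w$ was replaced. A replacement at a later step $j<h$ needs an observed advantage above $\varepsilon_j$, so it increases $f(w)$. ∎

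### A.3 Proof of Lemma 3

We require that Select succeeds, that $\theta_h$ and $\hat\mu_{v_h^*}$ are accurate, and that at most $|S_h|/4$ of the $\hat\mu_v$ are inaccurate. By Lemma 1 and Markov's inequality, this fails with probability at most $5e^{-t_h}+12e^{-2t_h}\le6e^{-t_h}$.

Assumption 1 then gives $f(y_h)\ge f^*-3\varepsilon_h$, and so
$$f^*-\tfrac72\varepsilon_h\le\theta_h\le f^*+\tfrac12\varepsilon_h.$$
Since $\hat\mu_{v_h^*}\ge f^*-\frac32\varepsilon_h\ge\theta_h-2\varepsilon_h$, the node $v_h^*$ is expanded. An expanded node with an accurate estimate has $f(x_v)\ge\theta_h-\frac52\varepsilon_h\ge f^*-6\varepsilon_h$. So at most $|I_h|+|S_h|/4$ nodes are expanded. ∎

### A.4 Proof of Lemma 4

We have $T_h\le(16+\nu^2)t_h/\varepsilon_h^2$. Depth $h$, including its step of Compare, uses $(|S_h|+3)T_h$ evaluations and one call of Select. By Lemma 1 this is at most
$$65(1+\nu^2)\frac{|S_h|t_h}{\varepsilon_h^2}\le65(1+\nu^2)\,\frac{\alpha\,mn}{\beta}\cdot\frac{\psi(s_h)}{s_h}.$$
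Since $s_{h+1}\le\rho^2s_h$ and $s_H\ge1$,
$$\sum_{h\le H}\frac{\psi(s_h)}{s_h}=\sum_{h\le H}s_h^{-1/2}+\int_1^\infty\sum_{h\le H}\frac{\mathbf 1\{s_h\ge\varphi(t)\}}{s_h}\,dt\le\frac{1+J}{1-\rho}.$$
The choice of $\beta$ makes the total at most $mn/2$. ∎

### A.5 Proof of Theorem 1

By Lemma 4 and Theorem 2, the run finishes within $n$ steps when $n\ge c\ln(2mn)$.

Let $k=\max_{j\le h}|I_j|\ge1$, and suppose that $mn\ge4\beta k\varphi(t)/\varepsilon_h^2$. Say that a depth *succeeds* if it is processed and the conclusions of Lemma 3 hold there.

Let $j\le h$, and suppose that all depths before $j$ succeeded. Then $v_j^*\in S_j$, and by induction $|S_i|\le4k$ for all $i\le j$. Hence $s_j\ge\rho^{-2(h-j)}\varphi(t)\ge1$, so depth $j$ is processed. Moreover,
$$t_j\ge\alpha\big(\rho^{-(h-j)}+t-1\big)\ge10(t+h-j).$$

By Lemmas 3 and 2, all depths up to $h$ succeed and the output has value at least $f(y_h)-2\varepsilon_h\ge f^*-5\varepsilon_h$, except with probability
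$$\sum_{j\le h}7e^{-10(t+h-j)}\le e^{-t}.$$

Under Assumption 2, take the largest $h$ with $mn\ge4\beta C\nu^d\varphi(t)\varepsilon_h^{-(d+2)}$. Maximality gives $\varepsilon_h=O((\varphi(t)/mn)^{1/(d+2)})$. If no such $h$ exists, (2) follows from $R_n\le1$ for large enough $M$.

In the anytime version, the last completed slot has length above $n/4$. This changes only the constants. ∎

## Appendix B. Upper Bound of the Communication Cost

### B.1 Proof of Theorem 2

The inequality $s_H\ge1$ gives $H=O(\log(mn))$. Each depth uses three batches apart from Select.

Stage $r$ of Select is run only if $a_r<\ln|S_h|\le\ln(mn)$. So each call has $O(\log\log(mn))$ stages, and it has at most one if $t_h\ge2\ln\ln(mn)$. Since $t_h\ge\alpha\rho^{-(H-h)}\ge H-h$, the latter condition fails at only $O(\log\log(mn))$ depths. The total is $O(\log(mn))$. The anytime version starts $O(\log n)$ runs by time $n$. ∎

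## Appendix C. Lower Bound of the Loss

Let $X_1,\dots,X_N$ be the evaluated points, let $P_f$ be the law of the run, and let $\mathrm{kl}$ denote the Bernoulli divergence. For every event $E$, the chain rule and data processing give (see [18])
$$\mathbb E_f\sum_i\mathrm{kl}\big(f(X_i),g(X_i)\big)\ge P_f(E)\ln\frac1{P_g(E)}-\ln2.\tag{3}$$
On $[1/4,3/4]$ we have $\mathrm{kl}(p,q)\le6(p-q)^2$. So if $f$ and $g$ take values there, $P_f(E)\ge1/2$, and $P_g(E)\le e^{-t}$ with $t\ge3$, then
$$\mathbb E_f\sum_i\big(f(X_i)-g(X_i)\big)^2\ge t/24.\tag{4}$$

### C.1 Proof of Theorem 3

Let $\ell(x,y)=\varepsilon_j$, where $j$ is the depth of the deepest cell containing both points. Put $\ell(x,y)=0$ if they share a cell at every depth. Each function $\ell(\cdot,y)$ varies by at most $\varepsilon_h$ on a cell of depth $h$. Let $\lambda=1/(4\max(1,\nu))$ and $c_0=\lambda\rho/2$.

*The base function.* Let $G_0,\dots,G_p$ be the blocks up to the last one that meets the support of $\tau$. Choose $j_i\in G_i$ attaining the maximum in $\Gamma(\tau)$.

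Put $U_0=\mathcal X$. Inductively, $U_i$ is a union of $2^{j_i-i}=K_{j_i}$ cells of depth $j_i$. Let $U_{i+1}$ be the union of their left children, and call their right children the *rivals* of block $i$. All rivals are pairwise disjoint.

Let $Z$ be the set of representatives of the $K_{j_p}$ left children that form $U_{p+1}$, and define
$$f(x)=\tfrac12-\tfrac\lambda2\min_{z\in Z}\ell(x,z).$$
At most $K_h$ cells of depth $h$ meet $Z$. For $h\le j_p$, this holds because $j_i<h$ for every $i<\sigma(h)$. For $h>j_p$, it holds because $|Z|=K_{j_p}\le K_h$.

*The alternatives.* Let $u$ be a rival of block $i$, and write $j=j_i$. One of the two children of $u$, say $w$, contains the output with $P_f$-probability at most $1/2$. Define
$$g(x)=\max\Big\{f(x),\ \tfrac12+\tfrac\lambda2\varepsilon_{j+1}-\lambda\,\ell(x,x_w)\Big\}.$$
Both $f$ and $g$ take values in $[1/4,3/4]$ and satisfy Assumption 3. We need three further properties.

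1. *$g=f$ outside $\mathcal X_u$, and $0\le g-f\le\varepsilon_j/4$ on $\mathcal X_u$.* If $x\notin\mathcal X_u$, then $\ell(x,x_w)=\varepsilon_k$ with $k\le j$. The common cell of depth $k$ meets $Z$, so $f(x)\ge\frac12-\frac\lambda2\varepsilon_k$, which dominates the second term. On $\mathcal X_u$ we have $f=\frac12-\frac\lambda2\varepsilon_j$, so $g-f\le\lambda\varepsilon_j$.

2. *Under $g$, every point outside $\mathcal X_w$ has loss at least $c_0\varepsilon_j$.* Indeed, $g^*=\frac12+c_0\varepsilon_j$, while $g\le\frac12$ outside $\mathcal X_w$.

3. *$g\in\mathcal L(K,A_0)$.* Choose an integer $s$ with $\rho^{-s}\ge12/\lambda$. We have $g^*-g(x)\ge\frac\lambda2\min_{z\in Z\cup\{x_w\}}\ell(x,z)$. So each node of $I_h$ for $g$ lies below a cell of depth $\max(h-s,0)$ that meets $Z\cup\{x_w\}$. Hence $|I_h|\le2^s(K_h+1)\le A_0K_h$ with $A_0=2^{s+1}$.

*Summation.* Suppose $\tau_j>0$, and apply (4) to the event that the output lies outside $\mathcal X_w$. Under $P_f$, the expected number of evaluations in $\mathcal X_u$ is then at least $\frac23\tau_j/\varepsilon_j^2$. The law $P_f$ is the same for all rivals, and the rivals are disjoint. Summing over them gives $mn\ge\frac23\Gamma(\tau)$. ∎

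### C.2 Proof of Corollary 1

Use $\sigma(h)=\lceil(1-d/D)h\rceil$. Every function in $\mathcal L(K,A_0)$ then obeys Assumptions 1 and 2.

Let $h_k$ be the largest $h$ with $c_0\varepsilon_h>r_k$. Let $\tau_h$ be the largest $2^k$ with $h_k=h$, or 0 if there is none. The hypothesis of Theorem 3 holds for this target, and $\tau_h\ge\frac12\sum_{k:h_k=h}2^k$.

Each block has at most $\lceil D/(D-d)\rceil$ depths. Also $K_h/\varepsilon_h^2\ge\frac12\nu^d\varepsilon_h^{-(d+2)}$ and $\varepsilon_{h_k}\le r_k/(c_0\rho)$. Thus $\Gamma(\tau)$ is at least a constant multiple of $\sum_k2^kr_k^{-(d+2)}$. ∎

### C.3 Proof of Theorem 4

Theorem 1 shows that the second statement implies the first.

Conversely, fix $k_1$ and put $r_k=M(\varphi(2^k)/mn)^{1/(d+2)}$ for $2\le k\le k_1$. For large $n$, all the $r_k$ are below $c_0\nu$. Corollary 1 gives $\sum_{k=2}^{k_1}2^k/\varphi(2^k)\le cM^{d+2}$. Letting $k_1\to\infty$,
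$$\int_4^\infty\frac{dt}{\varphi(t)}\le\sum_{k\ge2}\frac{2^k}{\varphi(2^k)}<\infty.\qquad∎$$

## Appendix D. The Achievable Tails

### D.1 Proof of Theorem 5

*Smoothing the target.* Let $H$ be the last depth with $\tau_H>0$. For $h\le H$ put
$$t_h=10+\max_{j\ge h,\ \tau_j>0}(\tau_j+j-h),\qquad T_h=\lceil16t_h/\varepsilon_h^2\rceil.$$
Then $t_h\ge\tau_h+10$ and $t_h\ge t_{h+1}+1$ for $h<H$, while $t_H=\tau_H+10$. For $j\ge h$ with $\tau_j>0$,
$$\frac{K_h(10+\tau_j+j-h)}{\varepsilon_h^2}\le5(1+j-h)\rho^{2(j-h)}\frac{K_j\tau_j}{\varepsilon_j^2}\le c(\rho)\,\rho^{\sigma(j)-\sigma(h)}\frac{K_j\tau_j}{\varepsilon_j^2}.$$
Summing a geometric series over the blocks gives $\Gamma(t)=O(\Gamma(\tau))$.

*The algorithm.* Let $a=\lceil\log_2(4A)\rceil$. The set $S_h$ will have exactly $B_h=\min(2^h,2^aK_h)$ nodes, starting from the root.

If $B_{h+1}=2B_h$, expand all of $S_h$. Otherwise $h$ is the last depth of its block and $B_{h+1}=B_h=2^aK_h$. In that case expand the half of $S_h$ with the largest estimates. Thus all the sets $S_h$ of a block are known when the block begins.

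Truncate the blocks at depth $H$. For block $i$, let $h'$ be its last depth and let $M_i$ be the maximum of $B_hT_h$ over the block. Evaluate each representative of $S_{h'}$ exactly $\lceil M_i/B_{h'}\rceil$ times. For each $h$ in the block and each $v\in S_h$, let $\hat\mu_v$ be the mean of those rewards that were taken in $\mathcal X_v$. Put $y_h=\mathrm{Select}(S_h,\hat\mu,t_h,\varepsilon_h)$. At the end, output $\mathrm{Compare}(y_0,\dots,y_H)$.

*The loss.* Condition on the past at the start of a block. Each $\hat\mu_v$ averages at least $M_i/B_h\ge T_h$ rewards. By Assumption 3, its expectation is within $\varepsilon_h/4$ of $f(x_v)$. So it is inaccurate with probability at most $2e^{-2t_h}$, and Lemma 1 applies.

Suppose that $v_h^*\in S_h$, that its estimate is accurate, and that at most $B_h/4$ estimates are inaccurate. Any node whose estimate is at least that of $v_h^*$ is inaccurate or belongs to $I_h$. At a halving step there are at most $B_h/4+AK_h\le B_h/2$ such nodes, so $v_h^*$ is expanded.

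A union bound over the depths $j\le h$, with Lemmas 1 and 2, gives
$$\Pr(R>5\varepsilon_h)\le\sum_{j\le h}6e^{-t_j}\le10e^{-t_h}\le e^{-\tau_h}.$$

*The cost.* We have $\sum_iM_i=O(\Gamma(t))$. Block $i$ uses at most $2M_i$ shared evaluations. Within a block $B_h$ doubles at every depth, so Compare spends at most $\sum_h2M_i/B_h\le4M_i$ on it. The call of Select at depth $h$ costs $O(e^{-t_h/2}\Gamma(t))$, and these costs sum to $O(\Gamma(t))$ because $t_h\ge H-h$. The rounds are counted as in Appendix B. ∎

## Appendix E. Examples

### E.1 Proof of Theorem 6

Write $N=mn$. Functions in $\mathcal C$ take values in $[1/4,5/8]$. Their maximizer $x^*$ lies in $[1/3,2/3]$, because $(x^*)^2/2\le f^*-\frac14\le3(1-x^*)^2/2$, and symmetrically.

Let $F_M$ be the set of $f\in\mathcal C$ that satisfy the bound with constant $M$. If $f_i\to f$ uniformly, then for fixed $n$ the laws of the runs converge in total variation and the loss functions converge uniformly. As the event in the bound is defined by a strict inequality, $F_M$ is closed. It remains to show that $F_M$ has empty interior for every positive integer $M$.

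Suppose that $f$ is an interior point. For small $\gamma\in(0,1)$, so is
$$g=(1-\gamma)f+\gamma\big(\tfrac14+x(1-x)\big),$$
and $-3+\gamma\le g''\le-1-\gamma$. Let $x^*$ maximize $g$.

Fix a smooth odd function $\chi$ supported in $[-1,1]$, with $|\chi''|\le1$ and $a=\chi'(0)>0$. Then $|\chi'|\le1$ and $|\chi(u)|\le|u|$. For all $r$ below some $r_0\le1/3$, the functions
$$g_r^\pm(x)=g(x)\pm\gamma r^2\chi\big((x-x^*)/r\big)$$
belong to $F_M$. The function $g_r^+$ has slope $\gamma ar$ at $x^*$, so its maximum exceeds $g_r^+(x^*)$ by at least $(\gamma ar)^2/6$. By concavity, every $x\le x^*$ has at least this loss. The same holds for $g_r^-$ and $x\ge x^*$.

Fix $k_1$. For $2\le k\le k_1$, let $r_k$ be the least power of two with $(\gamma ar_k)^2/6>M\sqrt{\varphi(2^k)/N}$. Take $n$ so large that all $r_k<r_0$. By symmetry, assume that $E=\{x(n)\le x^*\}$ has $P_g(E)\ge1/2$. Under $g_{r_k}^+$ this event has probability at most $\exp(-2^k)$, so (4) gives
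$$\frac{2^k}{24\,r_k^4}\le\mathbb E_g\sum_i\Big(\frac{X_i-x^*}{r_k}\Big)^2\mathbf 1\{|X_i-x^*|\le r_k\}.$$

For any $u$, the sum of $(u/r)^2\mathbf 1\{|u|\le r\}$ over all powers of two $r$ is at most $4/3$. Sum the display over the distinct values of $r_k$, keeping the largest $k$ for each. The omitted terms at most double the left side, so $\sum_k2^k/r_k^4\le64N$.

By minimality, $r_k^4\le c\,\varphi(2^k)/N$, where $c$ depends only on $M,\gamma,a$. Hence $\sum_{k=2}^{k_1}2^k/\varphi(2^k)\le64c$ for every $k_1$. This contradicts the divergence of the integral. ∎

### E.2 Proof of Theorem 7

Let $\gamma\le1/10$ be small in terms of $\eta$ and $D$, and then let $M$ be large. Implied constants depend on $\gamma$ and $D$. We use
$$\int(1-\|x\|)_+\,dx=\frac{2^D}{D+1},\qquad2\int(1-\|x\|)_+^2\,dx=\kappa_D.$$

**Part (b).** Let $f\equiv1/2$ and $g_z=\frac12+(\varepsilon-\|\cdot-z\|)_+$, with $z$ uniform on the torus. We have $\mathrm{kl}(\frac12,\frac12+u)\le2u^2/(1-4u^2)$. So the left side of (3) has mean at most $\Lambda=\kappa_DN\varepsilon^{D+2}/(1-4\varepsilon^2)$ over $z$. By Markov's inequality it is at most $(1+\gamma)\Lambda$ on a set of $z$ of measure at least $\gamma/(1+\gamma)$.

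Let $E_z$ be the event that the output is at distance at least $\varepsilon$ from $z$. Then $P_f(E_z)\ge1-\gamma$ outside a set of $z$ of measure at most $(2\varepsilon)^D/\gamma$. For large $M$, some $z$ has both properties. Under $g_z$, the loss on $E_z$ is $\varepsilon$, and (3) gives
$$\ln\frac1{P_{g_z}(E_z)}\le\frac{(1+\gamma)\Lambda+\ln2}{1-\gamma}\le(1+\eta)\kappa_DN\varepsilon^{D+2}.$$

**Part (a).** First evaluate, once each, the $N'=\lfloor((1-\gamma)N)^{1/D}\rfloor^D$ points $X_i$ of a regular grid.

A *scale* is a power $b$ of $1+\gamma$ with $b\le1/M$ and $N(2b)^{D+2}\ge M$. For each scale put $t_b=\kappa_DNb^{D+2}$ and $u=2b/(D+2)$. Take a regular grid $Z_b$ of $O(b^{-D})$ points that is a $\gamma b$-net of the torus.

*Scores.* For $z\in Z_b$, let $Y_z$ be the weighted mean of the rewards with weights $k_z(X_i)=(b-\|X_i-z\|)_+$. As $M\to\infty$, the mesh of the evaluation grid is $o(b)$, uniformly over the scales. Hence
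$$\frac{\sum_ik_z(X_i)^2}{\sum_ik_z(X_i)}=(1+o(1))u,\qquad2\sum_ik_z(X_i)^2=(1-\gamma+o(1))\,t_b.$$
For large $M$ and all $\theta>0$, Hoeffding's inequality therefore gives, for either sign,
$$\Pr\big(\pm(Y_z-\mathbb EY_z)>\theta u\big)\le\exp\big(-\theta^2(1-2\gamma)t_b\big).\tag{5}$$

Let $z^*\in Z_b$ be nearest to a maximizer. On the support of $k_{z^*}$ we have $f\ge f^*-(1+\gamma)b+k_{z^*}$. Thus $\mathbb EY_{z^*}\ge f^*-(1+\gamma)b+(1-\gamma)u$. By (5), except with probability $\exp(-(1-2\gamma)^3t_b)$,
$$Y_{z^*}\ge f^*-(1+\gamma)b+\gamma u.\tag{6}$$

*False positives.* Call $z$ *inflated* if $Y_z>\mathbb EY_z+\gamma u$. By (5) this has probability at most $p=\exp(-\gamma^2t_b/2)$. Split $Z_b$ into $Q=O(1)$ classes, within each of which the kernels have disjoint supports. Scores in the same class are independent.

Put $L=\lceil e|Z_b|\sqrt p+4/\gamma^2\rceil$. A given class has $L$ or more inflated points with probability at most
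$$(e|Z_b|p/L)^L\le p^{L/2}\le e^{-t_b}.$$

Shortlist the $QL$ points with the highest scores, or all points if there are fewer. Suppose that (6) holds and that fewer than $QL$ points are inflated. Then the shortlist contains $z^*$ or a point $z$ with $\mathbb EY_z\ge f^*-(1+\gamma)b$. Let $S_b$ be the set of net points within distance $2b$ of the shortlist. In either case $|S_b|=O(L)$ and $\max_{S_b}f\ge f^*-(1+2\gamma)b$.

*Second stage.* Use accuracy parameter $\gamma b$ and exponent $t_b$ at scale $b$. Evaluate each point of $S_b$ afresh $\lceil16t_b/(\gamma b)^2\rceil$ times and apply Select. Then apply Compare to the selected points, passing from the smallest scale to the largest. By Lemmas 1 and 2, for every scale $b$,
$$\Pr\big(R>(1+6\gamma)b\big)=O\big(\exp(-(1-2\gamma)^3t_b)\big).$$
For admissible $\varepsilon$, the largest power $b$ of $1+\gamma$ with $(1+6\gamma)b\le\varepsilon$ is a scale, and $b\ge\varepsilon/((1+\gamma)(1+6\gamma))$. This gives the stated tail when $\gamma$ is small and $M$ is large.

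The second stage costs
$$\sum_bO(Lt_b/b^2)=O(N)\sum_b\big(e^{-\gamma^2t_b/4}+b^D\big)$$
evaluations. The last sum tends to 0 as $M\to\infty$, uniformly in $N$, so the cost is at most $\gamma N$. There are $O(\log N)$ scales and the calls of Select can run side by side, so $O(\log N)$ rounds suffice. ∎
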